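\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Convergence Proof for Gradient-Free Curve Tracking by Two Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Chatterjee and Wu that their gradient-free control law drives the center of a two-agent formation to a desired level curve. We work in their noise-free, small-separation model, under their conditions on speed, gains and orientation. One piecewise linear Lyapunov function and the Cauchy--Schwarz inequality replace both their lemma on the heading angle and their case analysis at the boundaries of the tracking region. The proof also bounds the total time spent off the curve. It uses the orientation condition only to bound the heading angle from below, and such a bound is necessary for convergence. A separate argument shows that, for fields with bounded Hessian, their theorem remains true when the rotation of the level-curve frame is computed exactly.
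\end{abstract}

\section{Introduction}

A team of mobile sensors can outline a region of high temperature or contamination by following a level curve of the measured field. One approach is to estimate the field gradient from the pooled measurements and steer with that estimate \cite{ZFL,ZL}. Gradient-free methods omit this step. They have been developed for single vehicles \cite{MTS,DY} and for groups of agents \cite{WCZ,AZ}.

Chatterjee and Wu \cite{CW} proposed such a method for two agents. Their main result \cite[Theorem IV.2]{CW} states that, under conditions on speed, gains and orientation, the formation center converges to the desired level curve from the boundaries of an annulus around it. Their argument has two stages. A lemma asserts that the heading angle enters a favorable sector in finite time and remains there. The squared level error is then differentiated at each of the two boundaries. Confining the heading first is also the approach of \cite[Proposition 8]{DY}, for a different controller. We know of no other proof of the theorem of \cite{CW}.

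In this paper, we prove the theorem in one stage. The level error can grow only while the heading is unfavorable. At those times the heading turns in one fixed direction, fast enough that the angle turned pays for the growth. The level error plus a multiple of the unfavorable angle still to be turned is therefore nonincreasing, and the gain condition of \cite{CW} makes it decrease at a definite rate off the curve. We need no entry time, no invariant sector, and no distinction between the two sides of the curve.

Adding a heading term to a position term is a familiar way to build Lyapunov functions for curve tracking \cite{ZJK,ZL}, and the absolute value of the switching variable is a standard tool in sliding mode control \cite{Utkin}. Our contribution is the particular heading term and the resulting proof.

Sections II and III recall the problem and the controller. Section IV contains the complete proof, which does not depend on anything after it. Section V treats the exact frame kinematics, Section VI gives two examples, and Section VII concludes.

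\section{Problem Formulation}

Two agents move in a planar scalar field $z$ according to $\dot{\mathbf r}_i=\mathbf v_i$, $i=1,2$. As in the analysis of \cite{CW}, their measurements $z_i=z(\mathbf r_i)$ are free of noise. The formation center is $\mathbf r_c=\frac12(\mathbf r_1+\mathbf r_2)$, its velocity is $\mathbf v_c$, and $z_c=\frac12(z_1+z_2)$.

\begin{assumption}
In the region visited by the agents, $z$ is smooth, $0\le z\le z_{\max}$, and $0<\varrho_1\le\|\nabla z\|\le\varrho_2$. The curvature $\kappa$ of the level curves is positive and bounded.
\end{assumption}

\textbf{Problem 1:} For a given level value $z_d$, show that the controller below makes the level error $e=z_c-z_d$ tend to zero as $t\to\infty$.

\section{The Control Law}

Let $d=\|\mathbf r_2-\mathbf r_1\|$ and $\mathbf q=(\mathbf r_2-\mathbf r_1)/d$, and complete $\mathbf q$ to a right-handed orthonormal frame $(\mathbf q,\mathbf n)$. With positive constants $k_1,k_2,C,a,d^0,\varepsilon$, the controller of \cite{CW} is
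\begin{equation}
\mathbf v_i=\big((-1)^{i+1}k_1(d-d^0)+\alpha\big)\mathbf q+\chi\,(C+az_i)\,\mathbf n .
\end{equation}
Here $\alpha=k_2\operatorname{sgn}\big(e(z_1-z_2)\big)$, and $\chi$ equals $1$ if $|e|<\varepsilon$ and $0$ otherwise. We call $\{|e|\le\varepsilon\}$ the annulus.

To include sliding motions \cite{Utkin}, we allow any $\alpha\in[-k_2,k_2]$ when $e(z_1-z_2)=0$, and any $\chi\in[0,1]$ when $|e|=\varepsilon$. The velocity and speed of the center are
\begin{equation}
\mathbf v_c=\alpha\mathbf q+\beta\mathbf n,\qquad \sigma=\sqrt{\alpha^2+\beta^2},
\end{equation}
where $\beta=\chi(C+az_c)$. In particular $0\le\beta\le B$, where
\[
B=C+az_{\max}.
\]

\section{Stability and Convergence Analysis}

Write $g=\|\nabla z(\mathbf r_c)\|$ and $\mathbf y_0=-\nabla z(\mathbf r_c)/g$, and let $(\mathbf y_0,\mathbf x_0)$ be a right-handed orthonormal frame. The heading angle $\gamma$ is defined by $\mathbf q=\cos\gamma\,\mathbf y_0+\sin\gamma\,\mathbf x_0$. It is followed continuously and is not reduced modulo $2\pi$.

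The model of \cite{CW} neglects terms of higher order in $d$, so that $z_c=z(\mathbf r_c)$ and $z_1-z_2=gd\cos\gamma$. Its state equations are
\begin{align}
\dot e&=-g\,(\alpha\cos\gamma-\beta\sin\gamma),\label{eq:e}\\
\dot\gamma&=\chi ag\cos\gamma-\kappa\sigma\qquad\text{when }\sin\gamma\ne0.\label{eq:gamma}
\end{align}
These are equations (18) and (27) of \cite{CW}, the latter being equivalent to its equation (19). They are written there with $\chi=1$. The proof of Theorem \ref{thm:main} uses only $0\le\chi\le1$, so it also covers $\chi\equiv1$.

A trajectory is a locally absolutely continuous solution on $[0,\infty)$. Relations involving derivatives are meant almost everywhere. We recall that an absolutely continuous function has derivative zero almost everywhere on each of its level sets. Hence the corners of a piecewise linear function contribute nothing to the chain rule.

For a constant $b\in(0,1)$, the speed and gain conditions are
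\begin{align}
\kappa\sigma&\ge agb\quad\text{along the trajectory},\label{eq:speed}\\
C+az_{\max}&<\frac{k_2b}{\sqrt{1-b^2}}.\label{eq:gain}
\end{align}
Theorem IV.2 of \cite{CW} asserts that $e\to0$ when $|e(0)|=\varepsilon$ and $\gamma(0)\in(0,\frac\pi2)$. It assumes \eqref{eq:gain}, and it inherits the strict form of \eqref{eq:speed} from Lemma IV.1 of that paper. It is set in the orientation $z_1>z_2$, which its proof invokes and which gives $\gamma>-\frac\pi2$. The lemma also treats $\gamma$ as a nonnegative angle. Either convention bounds $\gamma$ from below, so the following statement contains that theorem. Put
\[
s=\sqrt{1-b^2},\qquad \delta=k_2b-Bs,\qquad \lambda=\frac{k_2+Bb/s}{a},
\]
and note that \eqref{eq:gain} says exactly that $\delta>0$.

\begin{theorem}\label{thm:main}
Let a trajectory of \eqref{eq:e}--\eqref{eq:gamma} satisfy \eqref{eq:speed} and \eqref{eq:gain}, with $\gamma$ bounded below. Then $z_c\to z_d$. Moreover, the total time $T$ during which $z_c\neq z_d$ satisfies
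\begin{equation}\label{eq:T}
T\le\frac{|e(0)|+\lambda\,(\gamma(0)-\inf\gamma)}{\delta\varrho_1}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Write $c=|\cos\gamma|$ and define
\[
W=|e|+\lambda D(\gamma),\qquad D(\gamma)=\int_0^\gamma\mathbf 1_{\{|\cos\xi|<b\}}\,\mathrm d\xi .
\]
When $c<b$, \eqref{eq:gamma} and \eqref{eq:speed} give $\dot\gamma\le-ag(b-c)$. Hence
\begin{equation}\label{eq:D}
\frac{\mathrm d}{\mathrm dt}D(\gamma)\le-ag\max\{b-c,0\}.
\end{equation}
By Cauchy--Schwarz, $s|\sin\gamma|+bc\le1=s^2+b^2$, that is, $|\sin\gamma|\le s+\frac bs(b-c)$. When $e\ne0$ we have $\alpha\cos\gamma=k_2c\operatorname{sgn}e$, so \eqref{eq:e} gives
\begin{equation}\label{eq:abs}
\frac{\mathrm d|e|}{\mathrm dt}\le g\big(B|\sin\gamma|-k_2c\big)\le-\delta g+\lambda ag(b-c).
\end{equation}
When $e=0$, the derivative of $|e|$ vanishes. Adding $\lambda$ times \eqref{eq:D}, we obtain
\[
\dot W\le-\delta\varrho_1\mathbf 1_{\{e\ne0\}}.
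\]
Since $0\le D'\le1$ and $W\ge\lambda D(\inf\gamma)$, integration yields \eqref{eq:T}. Both $W$ and $D(\gamma)$ are nonincreasing in time and bounded below, so $|e|=W-\lambda D(\gamma)$ has a limit. The limit is zero because $T<\infty$.
\end{IEEEproof}

This completes the proof of the theorem of \cite{CW}. The boundary inequalities derived there are also contained in \eqref{eq:abs}: if $\cos\gamma\ge b$, then $\frac12e^2$ strictly decreases at every $e\neq0$, and in particular at $e=\pm\varepsilon$.

The same estimates show that the convergence takes finite time. Put $f(\xi)=\max\{b-|\cos\xi|,0\}$. Since $|f'|\le D'$ and $D(\gamma(t))$ converges, so does $f(\gamma(t))$. Its limit is zero, because it is integrable by \eqref{eq:D}. From some time on, \eqref{eq:abs} therefore gives $\frac{\mathrm d}{\mathrm dt}|e|\le-\delta\varrho_1/2$ whenever $e\ne0$, so $e$ reaches zero and stays there.

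The hypothesis on $\gamma$ in Theorem \ref{thm:main} excludes no convergent trajectory.

\begin{proposition}\label{prop:converse}
If $e\to0$ along a trajectory of \eqref{eq:e}--\eqref{eq:gamma}, then $\gamma$ is bounded.
\end{proposition}

\begin{IEEEproof}
Eventually $|e|<\varepsilon$, and then $\beta\ge C$. Choose $h\in(0,\frac\pi2)$ with $C\cos h-k_2\sin h\ge C/2$. While $\gamma$ is within $h$ of a given odd multiple of $\frac\pi2$, \eqref{eq:e} shows that $\dot e$ has constant sign and $|\dot e|\ge\varrho_1C/2$, and \eqref{eq:gamma} bounds $|\dot\gamma|$ by a constant $K$. Each crossing of such a window thus changes $e$ by at least $\varrho_1Ch/K$. Since $e$ converges, no window is crossed after some time.
\end{IEEEproof}

\section{Analysis with Exact Frame Kinematics}

Equation \eqref{eq:gamma} lets the frame $(\mathbf y_0,\mathbf x_0)$ turn as though the center always moved along a level curve. Its overall sign is also opposite to the one obtained by differentiating the frames as defined above. We show that the theorem of \cite{CW} depends on neither point. Terms of higher order in $d$ are still neglected.

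Let $H$ be the Hessian of $z$ at $\mathbf r_c$, so that $\kappa=\mathbf x_0^{\top}H\mathbf x_0/g$. Put $\tau=\mathbf x_0^{\top}H\mathbf y_0/g^2$ and $u=\mathbf v_c\cdot\mathbf x_0$. Then $\mathbf v_c=u\mathbf x_0-(\dot e/g)\mathbf y_0$, and the two frames turn at the rates
\begin{align*}
\dot{\mathbf q}\cdot\mathbf n&=\chi a(z_2-z_1)/d=-\chi ag\cos\gamma,\\
\dot{\mathbf y}_0\cdot\mathbf x_0&=-\mathbf x_0^{\top}H\mathbf v_c/g=-\kappa u+\tau\dot e.
\end{align*}
The second formula is standard; compare \cite[Lemma 3.2]{MSS}. Subtracting gives
\begin{equation}\label{eq:exact}
\dot\gamma=\kappa u-\chi ag\cos\gamma-\tau\dot e .
\end{equation}

\begin{theorem}\label{thm:exact}
Suppose that $H$ is bounded. Let a trajectory of \eqref{eq:e} and \eqref{eq:exact} satisfy \eqref{eq:speed} and \eqref{eq:gain}, with $|e(0)|\le\varepsilon$, $|\gamma(0)|<\frac\pi2$, and $z_1>z_2$ at all times. Then $z_c\to z_d$, and the total time during which $z_c\ne z_d$ is finite.
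\end{theorem}

\begin{IEEEproof}
The constants implied by $O(\cdot)$ do not depend on time. We have $|\gamma|<\frac\pi2$ throughout. Outside the annulus $\beta=0$ and $|e|$ cannot increase, so $|e|\le\varepsilon$ throughout. In particular, $\dot e=0$ almost everywhere outside the set where $0<|e|<\varepsilon$.

We first check that $\sigma-u=O(|\dot e|)$. If $u\ge0$, this follows from $\sigma^2=u^2+(\dot e/g)^2$. If $u<0$, the identity $\beta=u\cos\gamma+(\dot e/g)\sin\gamma$ gives $|\dot e|>g\beta\ge0$. Then $|e|<\varepsilon$, so $|\dot e|>\varrho_1C$, while $\sigma-u$ is bounded. Now \eqref{eq:speed} and \eqref{eq:exact} give
\begin{equation}\label{eq:lower}
\dot\gamma\ge ag(b-\cos\gamma)-O(|\dot e|).
\end{equation}
Combining this with \eqref{eq:abs} as before, we find
\[
\frac{\mathrm d}{\mathrm dt}\big(|e|-\lambda D(\gamma)\big)\le-\delta\varrho_1\mathbf 1_{\{e\ne0\}}+O(|\dot e|).
\]
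It therefore suffices to prove $\int_0^\infty|\dot e|\,\mathrm dt<\infty$. For then $e$ has a limit, the time spent off the curve is finite, and the limit is zero.

Let $m=\arctan\big(k_2/(C+az_c)\big)$ and $b_1=B/\sqrt{B^2+k_2^2}$. Then $\cos m\le b_1$, and $b_1<b$ by \eqref{eq:gain}. Take a sign $\eta=\pm1$ and a time interval $I$ on which $\eta e\ge0$, and put $w=\gamma-\eta m\in(-\pi,\pi)$. On $I$, \eqref{eq:e} gives $\dot e=g\sigma\sin w$ where $0<|e|<\varepsilon$, and $\dot e=0$ elsewhere. Thus $\dot e$ and $\dot m$ are $O(|w|)$. Since $\cos\gamma\le b_1+|w|$, \eqref{eq:lower} yields
\[
\dot w\ge a\varrho_1(b-b_1)-O(|w|).
\]
So $\dot w>0$ whenever $|w|$ is small, and once $w$ is nonnegative it remains so on $I$. Consequently, on $I$, the error $e$ is first nonincreasing and then nondecreasing, where either phase may be absent. Its total variation on $I$ is at most $2\varepsilon$.

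It also follows that $e$ cannot take a positive value between two of its zeros. Hence $\{t:e(t)\le0\}$ is an interval or is empty, and $[0,\infty)$ is the union of at most three intervals such as $I$. This gives $\int_0^\infty|\dot e|\,\mathrm dt\le6\varepsilon$.
\end{IEEEproof}

\section{Examples}

Two examples illustrate the hypotheses. Take $z=\|\mathbf r\|^2$ on the ring $0.9\le z\le1.1$, so that $g=2\sqrt z$ and $\kappa=1/\sqrt z$. Let $z_d=1$, $a=1$, $k_2=5$, $b=\frac35$, $C\in\{\frac12,2\}$ and $|e(0)|=\varepsilon<0.1$, and impose \eqref{eq:gamma} also when $\sin\gamma=0$. The center stays in the annulus, since $\beta=0$ outside it. Condition \eqref{eq:gain} holds because $B\le3.1<3.75$. Condition \eqref{eq:speed} reads $\sigma\ge1.2z_c$. It holds strictly whenever $z_1\ne z_2$, for then either $|\alpha|=5$, or $z_c=1$ and $\beta\ge\frac32$.

First let $C=\frac12$ and fix $\gamma(0)\in(0,\frac\pi6)$. While $|\gamma|<\frac\pi6$, \eqref{eq:abs} makes $|e|$ fall at rate at least $\delta\varrho_1$ until it vanishes, and $\dot\gamma$ is bounded. For small $\varepsilon$, the center therefore reaches the curve with $|\gamma|<\frac\pi6$. It then slides along the curve with $\sigma=3/(2\cos\gamma)$ and
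\[
\dot\gamma=2\cos\gamma-\frac{3}{2\cos\gamma}.
\]
The equilibria $\pm\frac\pi6$ confine $\gamma$, so all hypotheses of Theorem \ref{thm:main} hold. Under \eqref{eq:exact} the last equation changes sign, and the same reasoning verifies the hypotheses of Theorem \ref{thm:exact}.

Next let $C=2$ and $\gamma(0)\in(0,\frac\pi2)$. Whenever $z_1\ne z_2$ or $|e|<\varepsilon$, we have $\sigma\ge2+z_c$, and hence $\dot\gamma\le(z_c-2)/\sqrt{z_c}<-0.8$. So $\gamma$ passes through zero and reaches $-\frac\pi2$ in finite time, although \eqref{eq:speed} and \eqref{eq:gain} hold until then. If $e$ tended to zero, $\gamma$ would tend to $-\infty$, contrary to Proposition \ref{prop:converse}. Thus the center does not converge. The orientation adopted in \cite{CW} must therefore be read as a hypothesis of its theorem.

\section{Conclusion}

We have proved the convergence theorem of Chatterjee and Wu, in their model and under their hypotheses, from the monotonicity of the single function $|z_c-z_d|+\lambda D(\gamma)$. Under the speed and gain conditions, a trajectory of that model converges to the level curve exactly when its heading angle is bounded below. For fields with bounded Hessian, their theorem also holds with the exact frame kinematics. Measurement noise and the errors caused by a fixed positive separation of the agents remain outside the analysis, as they do in \cite{CW}.

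\end{document}
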